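# Short Proofs for Rank Aggregation Using Partial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ammar and Shah proposed ranking items by viewing partial preferences as marginals of a distribution over permutations. Their main algorithmic theorem bounds the number of sub-gradient steps needed to learn the maximum entropy distribution from an approximate oracle. We give a short, self-contained proof. We append one coordinate to the iterate, chosen so that an exact step cannot increase the length of the resulting vector. The triangle inequality then accounts for the oracle's errors, and no bound on the iterates is needed. The argument allows a less accurate oracle than the original statement does.

We also reprove their other principal theorem, that the $\ell_1$ ranking agrees with every Thurstone model. Exchanging two noise variables gives this result for all strictly increasing positional scores at once.

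**Keywords:** Rank Aggregation, Maximum Entropy, Inexact Gradients, Thurstone Models

## 1. INTRODUCTION

Shoppers, voters and referees seldom report a complete ordering of their options. One usually learns only how often an item beats another, or how often it occupies a given position. Ammar and Shah [1] turn such data into a ranking in two ways. The first scores the items directly from the data. The second fits a maximum entropy (max-ent) distribution by a sub-gradient algorithm.

Each way rests on one theorem. Theorem 1 of [1] says that the direct score orders the items correctly under any Thurstone model. Theorem 4 of [1], the guarantee announced in that paper's abstract, gives the convergence rate of the algorithm. We regard the latter as the main theorem, and we prove both in full.

The difficulty in the convergence theorem is that the gradients are inexact and the domain is unbounded. Expanding the squared distance from the iterate $\lambda^t$ to the optimum $\lambda^*$ produces the term $\langle e(t),\lambda^t-\lambda^*\rangle$, where $e(t)$ is the oracle's error. To control this term one needs to know how far the iterates travel, which again depends on the errors. In our proof the term never appears.

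| Analysis | Treatment of the errors |
|---|---|
| Ammar and Shah [1] | Bound the iterates by the total step length, then apply Hölder's inequality |
| Schmidt, Le Roux and Bach [10] | Bound the iterates by a lemma on recursive inequalities, then substitute back |
| Paing and Jacot [8] | Confine the iterates to a ball by a separate induction, then substitute back |
| This paper | One triangle inequality |

Table 1: Ways of handling inexact gradients.

**Related Work.** The algorithm of [1] derives from Jiang et al. [5]. Its analysis in [1, Section 6.5] takes the error at step $t$ to be smaller, by a factor of order $\sqrt t$, than the theorem allows. With the tolerance in the statement, that analysis bounds the term above only by a constant, which does not yield convergence. The statement is nevertheless true, as we show.

The closest general analysis is that of Schmidt, Le Roux and Bach [10], for smooth objectives and constant steps. Their bound has the same shape as our inequality (7). Their two-pass argument can be adapted to the present algorithm, and it is the simplest earlier route to the stated theorem that we know. The recent analysis of Paing and Jacot [8] also takes two passes. Gösgens and Van Parys [4] design near-optimal step sizes against adversarial errors using performance estimation programs.

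The ingredients of our proof are classical. The estimate for one exact step is the standard one for sub-gradient methods [12]. Errors are added to an unsquared distance in Rockafellar's study of the proximal point method [9] and in quasi-Fejér analysis [2]. Square-root estimates for energy together with dissipation are familiar for evolution equations; see, for example, Nochetto, Savaré and Verdi [7]. Our extra coordinate is a discrete, geometric form of that device.

For the Thurstone theorem, Shah and Wainwright [11] observe that the conclusion is immediate when winning probabilities are a strictly increasing function of the skill difference. This can fail for bounded or discrete noise. Nguyen [6] treats choices from larger menus under conditions on the noise. Exchanging two coordinates is a standard coupling, used for Thurstonian models by Evans, Rivest and Stark [3]. The idea of obtaining strictness from two noise values in one short interval is taken from [1].

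**Our contributions.** We prove the convergence theorem in one pass, with no auxiliary recursion and no estimate of the iterates. The proof covers both data types, and the accuracy it asks of the oracle does not depend on the unknown optimum. For the Thurstone theorem, one pointwise inequality replaces the calculation with distribution functions, the separate case of equal skills, and the lemma relating the two data types.

## 2. MODEL AND PROBLEM STATEMENT

**Model.** There are $n\ge2$ items. A permutation $\sigma\in S_n$ places item $i$ in position $\sigma(i)$, with position 1 the best. The population is described by a distribution $\mu$ on $S_n$.

**Data.** We observe $m=\mathsf E_\mu[\phi(\sigma)]$, where $\phi(\sigma)\in\{0,1\}^{n\times n}$ is one of the following.

*First-order marginals:* $\phi_{ik}(\sigma)=\mathbb I_{\{\sigma(i)=k\}}$.

*Comparison data:* $\phi_{ij}(\sigma)=\mathbb I_{\{\sigma(i)<\sigma(j)\}}$.

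**Remarks.** Matrices are treated as vectors in $\mathbb R^{n^2}$, and $\|\cdot\|$ is the Euclidean norm. We write
$$A(t)=\sum_{s=1}^t\frac1{\sqrt s}\ \ge\ \sqrt t,\qquad H_T=\sum_{t=1}^T\frac1t .$$

**Goal.** We want to show that (a) scores computed from $m$ recover the order of the skills in a Thurstone model, and (b) the max-ent model for $m$ can be learned from approximate marginals. Sections 3 and 4 state these results, and Section 5 proves them.

## 3. MAIN RESULTS

### 3.1 Aggregate Ranking

In a Thurstone model, item $i$ has a skill $u_i\in\mathbb R$ and a random value $X_i=u_i+Z_i$. The $Z_i$ are independent and have a common law, which is arbitrary. As in [1, Section 6.2], item $i$ beats item $k$ when $X_i>X_k$. Let
$$B_i=\#\{k: X_k<X_i\},\qquad S_f(i)=\mathsf E[f(B_i)],$$
where $f:\{0,\dots,n-1\}\to\mathbb R$ is strictly increasing.

The choice $f(x)=x/(n-1)$ gives the comparison score of [1],
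$$S(i)=\frac1{n-1}\sum_{k\ne i}\mathbb P[X_i>X_k].$$
In the absence of ties, $B_i=n-\sigma(i)$. Then $S_f(i)=\sum_k f(n-k)\,\mathbb P[\sigma(i)=k]$ is the general first-order score of [1], and $f(x)=x$ gives the $\ell_1$ score.

**THEOREM 1.** *In every Thurstone model, for every strictly increasing $f$ and all $i,j$,*
$$u_j\le u_i\quad\Longleftrightarrow\quad S_f(j)\le S_f(i).$$

Theorem 1 of [1] is the case of linear $f$. The proof is in Section 5.1.

### 3.2 The Maximum Entropy Model

For $\lambda\in\mathbb R^{n^2}$, define
$$\psi(\lambda)=\log\sum_{\sigma\in S_n}\exp\langle\lambda,\phi(\sigma)\rangle,\qquad 
\mathbb P_\lambda(\sigma)=\exp\big(\langle\lambda,\phi(\sigma)\rangle-\psi(\lambda)\big),$$
and let $\mathsf E_\lambda$ denote expectation under $\mathbb P_\lambda$. For either data type, the dual of entropy maximization is to maximize
$$F(\lambda)=\langle\lambda,m\rangle-\psi(\lambda).$$
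As in Theorem 4 of [1], we assume that $\lambda^*$ is a maximizer of $F$. It need not be unique.

## 4. LEARNING THE MAX-ENT MODEL

The following is the algorithm of [1], with iterates indexed from 1.

**Algorithm 1.**

1. Set $\lambda^1=0$.
2. For $t=1,\dots,T$, obtain from the oracle an estimate $\tilde m^t$ of $\mathsf E_{\lambda^t}[\phi]$, and set $\lambda^{t+1}=\lambda^t+(m-\tilde m^t)/\sqrt t$.
3. Independently draw $\tau\in\{1,\dots,T\}$ with $\mathbb P[\tau=t]=1/(A(T)\sqrt t)$, and return $\lambda^\tau$.

The oracle's error is $e(t)=\mathsf E_{\lambda^t}[\phi]-\tilde m^t$. The errors may be random, biased and dependent.

**THEOREM 2.** *For either data type, suppose that $\mathsf E\|e(t)\|^2\le n^2/t$ for all $t\le T$. Then*
$$F(\lambda^*)-\mathsf E[F(\lambda^\tau)]\ \le\ \frac{\|\lambda^*\|^2+2n^2H_T^2}{\sqrt T}.\tag{1}$$
*In particular, for any $\epsilon,\delta>0$, we have $\mathsf E[F(\lambda^\tau)]\ge F(\lambda^*)-\epsilon$ whenever*
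$$T\ \ge\ C_\delta\,\epsilon^{-2-\delta}\big(n^2+\|\lambda^*\|^2\big)^{2+\delta},\tag{2}$$
*where $C_\delta$ depends only on $\delta$.*

The proof is in Section 5.2. Theorem 4 of [1] asserts the same $\epsilon$-guarantee under the conditions
$$\|e(t)\|_1\le\frac1{A(t)+\|\lambda^*\|_\infty+\|\lambda^*\|^2},\qquad 
T=\Theta\Big(\epsilon^{-2-\delta}\big(n^2+\|\lambda^*\|_\infty+\|\lambda^*\|^2\big)^{2+\delta}\Big).$$
The first condition implies $\|e(t)\|\le\|e(t)\|_1\le1/\sqrt t$. The second, with constant $C_\delta$, implies (2). Thus Theorem 2 contains the original statement.

### An Approximate Oracle

Plain averaging meets the hypothesis of Theorem 2. Given $\lambda^t$, draw $t$ independent permutations from a law within total variation distance $1/(2\sqrt t)$ of $\mathbb P_{\lambda^t}$, and average their vectors $\phi$. Each coordinate has variance at most $1/(4t)$ and squared bias at most $1/(4t)$. Hence $\mathsf E\|e(t)\|^2\le n^2/(2t)$. We make no new claim about the cost of drawing these samples.

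## 5. PROOFS

### 5.1 Proof of Theorem 1

Let $i\ne j$ and $d=u_i-u_j\ge0$. Let $B_i'$ be the number of items that $i$ beats after $Z_i$ and $Z_j$ are exchanged. Then $B_i'$ has the same law as $B_i$, and
$$\begin{aligned}
B_j&=\#\{k\ne i,j:\ X_k<X_j\}+\mathbb I_{\{Z_i-Z_j<-d\}},\\
B_i'&=\#\{k\ne i,j:\ X_k<X_j+d\}+\mathbb I_{\{Z_i-Z_j<d\}}.
\end{aligned}$$
Therefore
$$B_i'\ \ge\ B_j+\mathbb I_{\{|Z_i-Z_j|<d\}}.\tag{3}$$
Applying $f$ and taking expectations gives $S_f(i)\ge S_f(j)$.

If $d>0$, one of the intervals $[\ell d,(\ell+1)d)$, $\ell\in\mathbb Z$, has positive probability under the noise law. By independence, it contains both $Z_i$ and $Z_j$ with positive probability. So (3) gives $S_f(i)>S_f(j)$. With the roles of $i$ and $j$ reversed, this is the contrapositive of the remaining implication. □

### 5.2 Proof of Theorem 2

Put
$$x_t=\lambda^t-\lambda^*,\qquad g_t=m-\mathsf E_{\lambda^t}[\phi],\qquad \Delta_t=F(\lambda^*)-F(\lambda^t)\ge0 .$$
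The update is an exact step followed by an error:
$$y_t=x_t+g_t/\sqrt t,\qquad x_{t+1}=y_t+e(t)/\sqrt t .$$

*The exact step.* By Jensen's inequality,
$$\psi(\lambda^*)-\psi(\lambda^t)=\log\mathsf E_{\lambda^t}\big[\exp\langle-x_t,\phi\rangle\big]\ \ge\ -\langle x_t,\mathsf E_{\lambda^t}[\phi]\rangle ,$$
which says that $\langle g_t,x_t\rangle\le-\Delta_t$. The $n^2$ entries of $g_t$ lie in $[-1,1]$, so expanding the square gives
$$\|y_t\|^2\ \le\ \|x_t\|^2-\frac{2\Delta_t}{\sqrt t}+\frac{n^2}{t}.\tag{4}$$

*The extra coordinate.* For $1\le t\le T+1$, let
$$h_t=\Big(\sum_{s=1}^{t-1}\frac{2\Delta_s}{\sqrt s}+\sum_{s=t}^{T}\frac{n^2}{s}\Big)^{1/2}.\tag{5}$$
Inequality (4) says exactly that $\|(y_t,h_{t+1})\|\le\|(x_t,h_t)\|$ in $\mathbb R^{n^2+1}$. By the triangle inequality,
$$\|(x_{t+1},h_{t+1})\|\ \le\ \|(x_t,h_t)\|+\frac{\|e(t)\|}{\sqrt t}.\tag{6}$$
Summing over $t$ and discarding $x_{T+1}$, we obtain, for every realization of the errors,
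$$h_{T+1}\ \le\ \sqrt{\|\lambda^*\|^2+n^2H_T}+\sum_{t=1}^T\frac{\|e(t)\|}{\sqrt t}.\tag{7}$$

*The rate.* By the choice of $\tau$, we have $\mathsf E[h_{T+1}^2]=2A(T)\,\mathsf E[\Delta_\tau]$. By Cauchy–Schwarz, the sum in (7) has mean square at most $H_T\sum_t\mathsf E\|e(t)\|^2\le n^2H_T^2$. Squaring (7) and using $(a+b)^2\le2a^2+2b^2$ gives
$$A(T)\,\mathsf E[\Delta_\tau]\ \le\ \|\lambda^*\|^2+n^2H_T+n^2H_T^2 .$$
Since $A(T)\ge\sqrt T$ and $H_T\ge1$, this proves (1).

Finally, let $\eta=\delta/(8+4\delta)$, so that $0<\eta<1$ and $\tfrac12-2\eta=\tfrac1{2+\delta}$. Then $H_T\le\sum_{t\le T}t^{\eta-1}\le T^\eta/\eta$, and the right side of (1) is at most
$$2\eta^{-2}\big(n^2+\|\lambda^*\|^2\big)\,T^{-1/(2+\delta)}.$$
This is at most $\epsilon$ under (2), with $C_\delta=(2/\eta^2)^{2+\delta}$. □

## 6. CONCLUSION

Each of the two principal guarantees of [1] comes from one pointwise inequality. For direct ranking, it is (3): exchanging two noise variables gives the more skilled item at least as many wins as the other item had. For max-ent learning, it is (6): once the accumulated loss is stored in an extra coordinate, an oracle error lengthens the vector by no more than the displacement it causes. Permutations enter the second argument only through the bound on $g_t$, so it applies equally to any exponential family with bounded features whose dual optimum is attained.

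## 7. REFERENCES

[1] A. Ammar and D. Shah. Efficient rank aggregation using partial data. In *Proceedings of ACM SIGMETRICS*, 2012.

[2] P.L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 115–152. Elsevier, 2001.

[3] S.N. Evans, R.L. Rivest, and P.B. Stark. Leading the field: Fortune favors the bold in Thurstonian choice models. arXiv:1409.5924, 2014.

[4] M. Gösgens and B.P.G. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.

[5] L. Jiang, D. Shah, J. Shin, and J. Walrand. Distributed random access algorithm: scheduling and congestion control. *IEEE Transactions on Information Theory*, 56(12):6182–6207, 2010.

[6] D. Nguyen. Efficient and accurate top-$K$ recovery from choice data. In *Proceedings of UAI*, 2022. arXiv:2206.11995.

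[7] R.H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 53(5):525–589, 2000.

[8] A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[9] R.T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[10] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, 2011. arXiv:1109.2415.

[11] N.B. Shah and M.J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.

[12] N.Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.
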